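# The Exact Price of Inertia in Φ-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing regret with respect to a set Φ of action transformations is ordinarily no harder than minimizing external regret with |Φ| experts, since a fixed-point calculation reduces the first problem to the second. We show that this principle fails for a learner with inertia, meaning one that must seldom change its action. When each switch costs one unit, external regret can still be held to $O(\sqrt T)$ over $T$ rounds. Yet there is a set of just two transformations on which every algorithm pays $\Omega(\sqrt{T\log T})$. The logarithm is the one that appears in the optimal matching of random points in the plane.

We also show that nothing more is lost. Let $K=\ln|\Phi|$. For all $S,T\ge K$, the worst-case minimax Φ-regret of a learner allowed $S$ switches is $\Theta\big(\sqrt{TK}+\frac{TK}{S}\ln(2+\frac SK)\big)$, with absolute constants. For mixed-action regret, the optimal unit-cost rate is attained by an explicit variant of power iteration.

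## 1 Introduction

In an *online decision problem* (ODP), an agent repeatedly picks one of $n$ actions and then learns the reward of each. Its *Φ-regret* is the most it could have gained by applying one transformation from a set Φ to every action it played. External, internal, and swap regret correspond to three choices of Φ. The last two matter in game theory because they lead to correlated equilibrium [FV97, HMC00].

One recipe handles every finite Φ: run an external-regret algorithm over the transformations, and play a fixed point of their weighted average [BM07, SL07, GGM08]. Writing $K=\ln|\Phi|$, this yields regret $O(\sqrt{TK})$ after $T$ rounds, just as for $|\Phi|$ experts.

Greenwald, Li, and Schudy [GLS08] asked how closely a learner must follow this moving fixed point. They studied two ways of lagging behind it. Their algorithm PI, a descendant of Hart and Mas-Colell's procedure with inertia [HMC00], takes one step of power iteration per round. Their algorithm MT plays a stale fixed point, and has internal regret $O(T\sqrt{n/S})$ if that point is replaced $S$ times. Both converge more slowly than the standard recipe. Is the slowdown a feature of these algorithms, or is it the unavoidable price of being slow to change?

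We measure inertia by the number of times the agent switches its action. For external regret the answer is known. With $S$ switches in expectation one can achieve regret $O(\sqrt{TK}+TK/S)$ [KV05, GVW10], and Altschuler and Talwar [AT18] determine the rate under a hard budget up to a logarithm. In particular, a unit cost per switch leaves the rate $\sqrt{TK}$ unchanged. The same is true of mixed-action swap regret, because the Markov chain tree theorem makes the relevant fixed point stable [CP20]. For general Φ the fixed point need not be stable. There, the best method we know of in the literature is batching [ADT12]. It has the same $T/\sqrt S$ behavior as MT, and so pays $T^{2/3}$ under unit switching costs.

Our primary contribution is a proof that *Φ-regret is strictly harder than external regret for a learner with inertia*. Bringing average Φ-regret down to $\epsilon$ can require $\Omega(K\epsilon^{-1}\log\epsilon^{-1})$ switches, however long the horizon, whereas $O(K\epsilon^{-1})$ suffice for external regret.

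The intuition is that the problem has two clocks. One counts rounds, and the other counts steps of power iteration. Fluctuations in the regret matrix scatter errors over the resulting two-dimensional grid. Carrying an error along one axis is paid for in regret, and carrying it along the other is paid for in switches. The learner therefore faces a planar transportation problem, and inherits the square root of a logarithm discovered by Ajtai, Komlós, and Tusnády [AKT84].

Our second contribution is a matching upper bound. We give an explicit algorithm for mixed-action regret that combines the two ideas of [GLS08]: it performs power iteration with stale matrices, using staler ones for earlier steps. We then obtain the optimal rate for the regret of the actions actually played, under every hard budget. This is more delicate, because the sampling errors of an agent that seldom switches persist for many rounds. The algorithm for this stronger guarantee is not computationally efficient.

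Section 2 fixes notation. Section 3 states the minimax rates and the lower bound, and Section 4 presents the algorithms. Section 5 assembles the minimax rates from these parts, which are proved in Sections 6, 7, and 8. Section 9 lists open questions.

## 2 Formalism

Let $A$ be a set of $n$ pure actions. In round $t=1,\dots,T$, the agent plays $a_t\in A$ and then observes a reward vector $\pi_t\in[0,1]^A$. Rewards are column vectors, mixed actions are row vectors, and a *transformation* is a row-stochastic matrix indexed by $A$.

For a finite set Φ of transformations, the pure-action and mixed-action regret vectors are
$$(\hat R_T)_\phi=\sum_{t=1}^T(\phi\pi_t-\pi_t)(a_t),\qquad (R_T)_\phi=\sum_{t=1}^T q_t(\phi-I)\pi_t ,$$
where $q_t$ is the mixed action in round $t$. We write
$$\mathrm{Reg}_T=\|\hat R_T^+\|_\infty,\qquad \mathrm{Sw}_T=\#\{t\ge2: a_t\ne a_{t-1}\}.$$

An adversary that sees the pure actions can force linear regret on any agent with $o(T)$ switches [AT18, Theorem 16]. Statements about pure actions therefore concern an *oblivious* adversary, which knows the algorithm but fixes all rewards in advance.

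**Definition 1** *For integers $T\ge1$, $S\ge0$, and $m\ge2$, let*
$$\mathcal R(T,S,m)=\sup_{A,\ |\Phi|\le m}\ \ \inf_{\text{algorithms with }\mathrm{Sw}_T\le S}\ \ \sup_{\pi_1,\dots,\pi_T}\ \mathbb E[\mathrm{Reg}_T].$$
*Define $\mathcal C(T,m)$ in the same way, with no budget and with objective $\mathbb E[\mathrm{Reg}_T+\mathrm{Sw}_T]$.*

The *movement* of a sequence of mixed actions is $\sum_{t\ge2}\|q_t-q_{t-1}\|_1$. Suppose each $q_t$ is a deterministic function of past rewards. On any fixed reward sequence, maximally coupling consecutive samples then gives $\mathbb E\hat R_T=R_T$, with $\mathbb E\,\mathrm{Sw}_T$ equal to half the movement.

The following conventions are used throughout.

- $K=\ln m$, and $\Gamma(s)=\ln(2+s)/(1+s)$.
- The parameter $p\ge1$ is a power of two, and $L=\log_2(2p)$.
- The letters $c,C$, and the constants hidden by $O$, $\Omega$, and $\Theta$, are positive and absolute.

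## 3 Minimax bounds

**Theorem 2** *For all $T$, $S$, and $m$,*
$$\mathcal R(T,S,m)=\Theta\Big(\min\{T,\sqrt{TK}\}+T\,\Gamma(S/K)\Big).$$
*For all $T\ge K$,*
$$\mathcal C(T,m)=\Theta\Big(\sqrt{TK\ln(2+T/K)}\Big).$$

Thus, for large $T/K$, retaining regret $O(\sqrt{TK})$ takes $\Theta(\sqrt{TK}\ln(T/K))$ switches in the worst case. The upper bounds apply to internal regret with $K\le2\ln n$, and to swap regret with $K=n\ln n$.

The lower bound survives when both the budget and the regret are weakened to expectations.

**Theorem 3** *For every $m\ge2$ and real $S\ge0$, there are a finite set $A$ and a set Φ of at most $m$ deterministic transformations with the following property. For any $T$, if an algorithm has $\mathbb E\,\mathrm{Sw}_T\le S$ on every reward sequence, then on some reward sequence*
$$\max_{\phi\in\Phi}\mathbb E(\hat R_T)_\phi\ \ge\ c\,T\,\Gamma(S/K).$$

By the coupling in Section 2, this also bounds the mixed-action regret of any deterministic algorithm with movement at most $2S$.

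## 4 Algorithms

Both algorithms first add the identity to Φ. The largest coordinate of the regret vector is then nonnegative, and $\ln|\Phi|\le2K$.

Staggered Power Iteration (SPI) differs from the standard recipe in two ways. In place of a fixed point it uses power iteration, where the $k$th step from the end averages the last $k$ regret matrices. It also pulls its scores toward their own recent values, on all time scales at once.

**Algorithm 1** Staggered Power Iteration

Set $\eta=1/p$ and $\gamma_d=1/(2Ld^2)$. Let $\theta_t=0\in\mathbb R^\Phi$ for $t\le1$. For every integer $t$, write $w_t$ for the distribution proportional to $\exp(\theta_t)$. Fix any mixed action $q_0$.

In round $t=1,2,\dots$:

1. For $k\le p$, form $w_t^{(k)}=\frac1k\sum_{d=0}^{k-1}w_{t-d}$ and $P_t^{(k)}=\sum_\phi (w_t^{(k)})_\phi\,\phi$.
2. Play $q_t=\frac1p\sum_{k=0}^{p-1}q_0P_t^{(k)}P_t^{(k-1)}\cdots P_t^{(1)}$, where the term $k=0$ is $q_0$.
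3. Observe $\pi_t$, and let $(r_t)_\phi=q_t(\phi-I)\pi_t$.
4. Set $\theta_{t+1}=\theta_t+\eta r_t-\sum_{d=1}^p\gamma_d(\theta_t-\theta_{t-d})$.

By Horner's rule, Step 2 takes fewer than $p$ vector-matrix products.

**Theorem 4** *On every reward sequence, and hence against an adaptive adversary, SPI satisfies*
$$\|R_T^+\|_\infty+\sum_{t=2}^T\|q_t-q_{t-1}\|_1=O\big(pK+T L/p\big).$$

For $T\ge K$ and $p$ within a factor of two of $\sqrt{(T/K)\ln(2+T/K)}$, this is the optimal rate $O(\sqrt{TK\ln(2+T/K)})$.

The second algorithm, Epoch Minimax (EM), freezes its weights for $p$ rounds at a time, as MT does. Given weights $w$ on Φ and $\Delta\in\mathbb R^\Phi$, let $\bar\Delta$ and $\mathrm{Var}_w(\Delta)$ be the mean and variance of $\Delta_\phi$ for $\phi\sim w$.

**Algorithm 2** Epoch Minimax

The parameters are $p$ and $\kappa\in(0,1]$. Set $\eta=c_0/p$, where $c_0\le1$ is a small absolute constant. Round all rewards down to multiples of $1/T$, and pad the last epoch with zero rewards.

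At the start of each epoch of $p$ rounds:

1. Let $w$ be proportional to $\exp(\eta\hat R)$, where $\hat R$ is the regret vector so far.
2. Consider the finite zero-sum game in which the adversary picks $p$ rounded reward vectors and the agent picks a deterministic $p$-round online strategy. The agent pays
$$\bar\Delta+\eta\,\mathrm{Var}_w(\Delta)+\kappa\cdot(\text{switches within the epoch}),\tag{1}$$
where $\Delta$ is the pure-action regret vector of the epoch.
3. Sample from a minimax strategy of this game, and follow the sampled strategy.

**Theorem 5** *Against any oblivious adversary, EM satisfies*
$$\mathbb E[\mathrm{Reg}_T+\kappa\,\mathrm{Sw}_T]=O\big(pK+(1+\kappa L)T/p\big).$$
*For any fixed $j$, the same bound holds for the expected regret of a run that is cut off just before its $j$th switch.*

## 5 General Analysis

In this section we derive Theorem 2 from Theorems 3 and 5.

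**Proof:** [Proof of Theorem 2] *Lower bounds.* Theorem 3 supplies the term $T\Gamma(S/K)$. The other term is the usual external-regret bound, obtained as follows. Take $k=\min\{T,\lfloor\log_2m\rfloor\}$ phases of $\lfloor T/k\rfloor$ rounds, and let the actions be $k$-bit strings. In each round of phase $i$, reward the strings whose $i$th bit matches a fresh fair coin. Khintchine's inequality gives expected regret $\Omega(\sqrt{Tk})$.

For $\mathcal C$, apply Theorem 3 with $S=\sqrt{TK\ln(2+T/K)}$. On some sequence, either the expected number of switches exceeds $S$, or the expected regret is at least $cT\Gamma(S/K)\ge cS/4$.

*Upper bounds.* For $\mathcal C$, run EM with $\kappa=1$ and with $p$ within a factor of two of $\sqrt{(T/K)\ln(2+T/K)}$.

For $\mathcal R$, write $G(S)=\min\{T,\sqrt{TK}\}+T\Gamma(S/K)$. We first meet the budget in expectation. For a large constant $C_1$, let $p$ be the largest power of two with $p^2K\le T$ and $C_1KpL\le S$. If there is none, then $T=O(G(S))$, and the agent never switches. Otherwise, the maximality of $p$ gives $T/p=O(G(S))$.

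Group the rounds into $T'=\lceil p^2K\rceil\le T$ blocks of length $\lceil T/T'\rceil$, padding with zeros. Run EM with $\kappa=1/L$ on the block averages. The bound of Theorem 5 is at most $C_1pK$. So the expected number of switches is at most $C_1pKL\le S$, and the expected regret is at most $\lceil T/T'\rceil C_1pK=O(T/p)$.

To make the budget hard we use restarts, in the spirit of [AT18]. Stage $j=1,2,\dots$ has allowance $S_j=\lfloor S2^{-j}\rfloor$. If $S_j=0$, the agent keeps one action to the end without switching. Otherwise it starts a fresh copy of the algorithm above with expected budget $S_j/4$, again padding with zeros. It moves to the next stage just before that copy's $S_j$th switch.

Counting a possible switch on entry, stage $j$ uses at most $S_j$ switches, so the total is at most $S$. By Markov's inequality, stage $j$ is reached with probability at most $4^{1-j}$. Given that it is reached, its expected regret is $O(G(S_j/4))=O(2^jG(S))$, by the last sentence of Theorem 5. Regret is subadditive over stages, and the resulting series sums to $O(G(S))$. ■

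## 6 Analysis of the lower bound

Let $N=4^J$. A *register* is a word in $\{-1,1\}^N$. The transformations $\phi_+$ and $\phi_-$ delete the oldest letter and append $+1$ and $-1$, respectively. Put
$$P_\lambda=\tfrac{1+\lambda}2\phi_++\tfrac{1-\lambda}2\phi_-,\qquad D=\tfrac12(\phi_+-\phi_-).$$
The fixed point of $P_\lambda$ makes the letters independent with mean $\lambda$. We show that it is expensive to remain near a fixed point while $\lambda$ performs a random walk. The tool is a version of the Ajtai–Komlós–Tusnády lower bound for rank-one noise.

**Lemma 6** *Let $\chi_1,\dots,\chi_{N-1},\varepsilon_1,\dots,\varepsilon_{N-1}$ be independent, with mean $0$, variance at least $1$, and absolute value at most $2$. There is a function $\psi$ on $[0,N]^2$, depending on these variables, that is $1$-Lipschitz, vanishes on the boundary, and satisfies*
$$\mathbb E\sum_{u,t=1}^{N-1}\psi(u,t)\chi_u\varepsilon_t\ge cN^2\sqrt J.$$

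**Proof:** Given in Appendix A. ■

**Lemma 7** *There are absolute constants $c_1$ and $J_0$ with the following property. For $J\ge J_0$ and $M=N^6/16$, there is a martingale $\lambda_1,\dots,\lambda_M$ in $[-1,1]$ such that any random distributions $q_1,\dots,q_M$ on registers satisfy*
$$\mathbb E\Big[\sum_{t=1}^M\|q_tP_{\lambda_t}-q_t\|_1+\sum_{t=1}^{M-1}\|q_{t+1}-q_t\|_1\Big]\ge c_1N^3\sqrt J.\tag{2}$$

**Proof:** Let $\delta=N^{-3}$. Split time into windows of length $N$. Let $\lambda_t$ be a fair $\pm\delta$ random walk from $0$, frozen as soon as a window begins with $|\lambda_t|>1/2$. This is a martingale in $[-1,1]$. By Kolmogorov's inequality, it freezes with probability at most $4M\delta^2=1/4$. It is enough to show that each unfrozen window contributes $\Omega(\delta N\sqrt J)$ to (2) in conditional expectation.

Number the times of such a window $1,\dots,N$. Write $\lambda_t=\lambda+\delta B_t$, where $B_1=0$ and $|\lambda|\le1/2$, and let $\varepsilon_t=B_{t+1}-B_t$. Let $P=P_\lambda$, let $\mu$ be its fixed point, and let $d_t=\|q_tP_{\lambda_t}-q_t\|_1$.

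Take auxiliary independent signs $y_1,\dots,y_{N-1}$ with mean $\lambda$, and set $\chi_u=(y_u-\lambda)/(1-\lambda^2)$. Let $\psi$ be given by Lemma 6. Holding $\varepsilon$ fixed, define functions on registers, for $0\le t\le N$, by
$$F_t(a)=\sum_{u=0}^{N-1}\mathbb E_y\big[\psi(u,t)\ \big|\ (y_1,\dots,y_u)=\text{the last $u$ letters of }a\big].$$
Put $f_t=F_t-F_{t-1}$. We record three facts.

- We have $F_0=F_N=0$ and $\|f_t\|_\infty\le N$.
- Appending a random letter and averaging over it shifts the index $u$ by one. Since $\psi$ vanishes on the boundary, $PF_t$ is given by the same formula as $F_t$, with $\psi(u+1,t)$ in place of $\psi(u,t)$. Hence $\|(P-I)F_t\|_\infty\le N$.
- We have
$$\mu DF_t=\sum_u\tfrac12\big(\mathbb E_y[\psi(u,t)\mid y_u=1]-\mathbb E_y[\psi(u,t)\mid y_u=-1]\big)=\sum_u\mathbb E_y[\psi(u,t)\chi_u].$$

Now use $P_{\lambda_t}=P+\delta B_tD$ and sum by parts:
$$\begin{aligned}\sum_{t=1}^Nq_t(P_{\lambda_t}-I)f_t={}&\sum_{t=1}^{N-1}(q_t-q_{t+1})(P-I)F_t-\delta\sum_{t=1}^{N-1}\varepsilon_t\,\mu DF_t\\&+\delta\sum_{t=1}^NB_t(q_t-\mu)Df_t.\end{aligned}\tag{3}$$

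Because $q_tP^N=\mu$, we have $\|q_t-\mu\|_1\le N\|q_t-q_tP\|_1\le N(d_t+\delta N)$. Also $|B_t|\le N$ and $\|Df_t\|_\infty\le N$. The last term of (3) is therefore at most $\sum_td_t+\delta N^2$ in absolute value. Combining this with the three facts yields
$$\delta\,\mathbb E_y\sum_{u,t}\psi(u,t)\chi_u\varepsilon_t\le(N+1)\sum_{t=1}^Nd_t+N\sum_{t=1}^{N-1}\|q_{t+1}-q_t\|_1+\delta N^2.$$

This holds for every $\varepsilon$ and every choice of the $q_t$. The left side has expectation at least $c\delta N^2\sqrt J$, which for large $J$ is at least $2\delta N^2$. Subtracting $\delta N^2$ and dividing by $N+1$ gives the required contribution. ■

**Proof:** [Proof of Theorem 3] Let $k=\lfloor\log_2m\rfloor$, and let $J\ge J_0$ be least such that $c_1kN^3\sqrt J\ge4S$. Then
$$N^3\sqrt J=O(1+S/K),\qquad J=\Omega(\ln(2+S/K)).\tag{4}$$
An action is a list of $k$ registers. For $\sigma\in\{-1,1\}^k$, the transformation $\phi_\sigma$ applies $\phi_{\sigma_i}$ to register $i$, for each $i$.

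Given an algorithm for horizon $T$, construct one for horizon $T'=kMT$. It repeats each action $kM$ times and reports the average reward vector to the original algorithm. This preserves switches and average regret, so it suffices to defeat the new algorithm.

Divide the $T'$ rounds into $k$ phases, and each phase into $M$ blocks of $T$ rounds. Give each phase an independent copy of the martingale of Lemma 7. Consider a round $\tau$ in block $t$ of phase $i$. Let $q_\tau$ be the law of register $i$ of the action in that round, given the earlier rewards. Let $\pi_\tau$ be the indicator that register $i$ lies in the set
$$\{x:(q_\tau P_{\lambda_t})(x)>q_\tau(x)\}.$$
For each outcome of the martingales, this recursion defines a fixed reward sequence. The adversary is thus oblivious.

Finally, draw each $\sigma_i$ with conditional mean equal to the last value of the $i$th martingale. Given the martingales through round $\tau$, the mean of $\phi_{\sigma_i}$ is $P_{\lambda_t}$. So round $\tau$ contributes $\frac12\mathbb E\|q_\tau P_{\lambda_t}-q_\tau\|_1$ to the expected regret against $\phi_\sigma$. Let $\bar d$ be the average of $\mathbb E\|q_\tau P_{\lambda_t}-q_\tau\|_1$ over all rounds.

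For each offset $j\le T$, apply Lemma 7 in every phase to the $j$th rounds of the blocks. The movement terms of all phases together total at most $2S$. Averaging over $j$ gives $kM\bar d+2S\ge c_1kN^3\sqrt J$. By the choice of $J$ and by (4),
$$\bar d\ \ge\ \frac{8c_1\sqrt J}{N^3}\ =\ \frac{8c_1J}{N^3\sqrt J}\ =\ \Omega(\Gamma(S/K)).$$
Some outcome of the martingales and of $\sigma$ has expected average regret at least $\bar d/2$. ■

## 7 Analysis of SPI

The first lemma shows that Step 4 earns a credit whenever the weights fluctuate. Its use of convexity is familiar from the multiplier method of Zames and Falb [ZF68].

**Lemma 8** *SPI satisfies $\|\theta_{t+1}-\theta_t\|_\infty\le2\eta$ for all $t$, and*
$$\|R_T^+\|_\infty\le\frac{3K}\eta+2\eta T+\sum_{t=1}^T\Big(w_t\cdot r_t-\frac1\eta\sum_{d=1}^p\gamma_d\,\mathrm{KL}(w_t\|w_{t-d})\Big).$$

**Proof:** Since $\sum_dd\gamma_d\le1/2$, the first claim follows by induction. Let $F(\theta)=\ln\sum_\phi e^{\theta_\phi}$. Direct calculation and Hoeffding's lemma give, respectively,
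$$\begin{aligned}w_t\cdot(\theta_t-\theta_{t-d})&=F(\theta_t)-F(\theta_{t-d})+\mathrm{KL}(w_t\|w_{t-d}),\\ w_t\cdot(\theta_{t+1}-\theta_t)&\ge F(\theta_{t+1})-F(\theta_t)-2\eta^2.\end{aligned}$$
Take the inner product of Step 4 with $w_t$ and sum over $t$:
$$\begin{aligned}\eta\sum_tw_t\cdot r_t\ge{}& F(\theta_{T+1})+\sum_d\gamma_d\sum_{s=T-d+1}^TF(\theta_s)\\&-\tfrac32F(0)-2\eta^2T+\sum_{t,d}\gamma_d\mathrm{KL}(w_t\|w_{t-d}).\end{aligned}$$
Summing Step 4 itself gives $\eta R_T=\theta_{T+1}+\sum_d\gamma_d\sum_{s=T-d+1}^T\theta_s$. Every coordinate of $\theta$ is at most $F(\theta)$, and $F(0)\le2K$, so the lemma follows. ■

Averaging a trajectory to get an approximate fixed point, as in Step 2, is a device also used in [ZAFS24]. The staggering is what controls the movement.

**Proof:** [Proof of Theorem 4] Fix $t$, and let
$$\|x\|_t^2=\sum_\phi \frac{x_\phi^2}{(w_t)_\phi},\qquad E_t=\sum_{d=1}^p\frac{\|w_t-w_{t-d}\|_t^2}{d^2}.$$
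By Lemma 8, the distributions $w_{t-p},\dots,w_t$ and their averages are coordinatewise within a factor $e^4$ of $w_t$. For any two of them, Taylor's theorem gives $\mathrm{KL}(v\|v')=\Theta(\|v-v'\|_t^2)$. The credit for round $t$ in Lemma 8 is therefore $\Omega(pE_t/L)$.

Let $y_k=q_0P_t^{(k)}\cdots P_t^{(1)}$. This is the image of the product distribution $w_t^{(k)}\otimes\dots\otimes w_t^{(1)}$ under a Markov kernel that does not depend on $t$. Relative entropy is additive over products, and $w_t^{(k)}-w_{t-1}^{(k)}=(w_t-w_{t-k})/k$. By Pinsker's inequality,
$$\|q_t-q_{t-1}\|_1=O(\sqrt{E_t}).$$

In the same way, $y_kP_t^{(1)}$ and $y_{k+1}$ are images of two products whose factors are shifted by one place. Here $w_t^{(k+1)}-w_t^{(k)}=(w_{t-k}-w_t^{(k)})/(k+1)$. Convexity gives
$$\sum_{k=1}^{p-1}\|w_t^{(k+1)}-w_t^{(k)}\|_t^2\le\sum_{k=1}^{p-1}\frac2{k^2}\Big(\|w_t-w_{t-k}\|_t^2+\frac1k\sum_{d<k}\|w_t-w_{t-d}\|_t^2\Big)\le3E_t.$$
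Thus $\|y_kP_t^{(1)}-y_{k+1}\|_1=O(\sqrt{E_t})$. Averaging over $0\le k<p$ and telescoping,
$$w_t\cdot r_t\le\|q_tP_t^{(1)}-q_t\|_1\le O(\sqrt{E_t})+2/p.$$

Add the movement to the bound of Lemma 8. Since $C\sqrt{E_t}-cpE_t/L=O(L/p)$ for every value of $E_t$, the theorem follows. ■

## 8 Analysis of EM

The analysis rests on one fact about the game solved in each epoch.

**Lemma 9** *For every $w$, the value of the game with payoff (1) is $O(1+\kappa L)$.*

We first deduce the theorem.

**Proof:** [Proof of Theorem 5] Rounding changes the regret by at most $1$. Let $\Psi=\frac1\eta\ln\sum_\phi\exp(\eta\hat R_\phi)$. This dominates the regret, and is initially at most $2K/\eta$. Because $\eta|\Delta_\phi-\bar\Delta|\le\eta p\le1$, the inequality $e^x\le1+x+x^2$ shows that an epoch increases $\Psi$ by at most $\bar\Delta+\eta\mathrm{Var}_w(\Delta)$.

Sum Lemma 9 over the $\lceil T/p\rceil$ epochs, allowing one more switch per epoch. Since $1+\kappa L=O(pK)$, the first claim follows. For the second, apply optional stopping at the end of the epoch containing the $j$th switch, or of the last epoch if there is no such switch. The regret at the cutoff differs from the regret at that time by at most $p$. ■

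We now prove Lemma 9. By the minimax theorem, we may assume that $\pi_1,\dots,\pi_p$ are drawn from a known, finitely supported distribution. We construct a response that alternates between two actions. It makes $\bar\Delta$ negative enough to pay for both the variance and the switches. (Correcting the played distribution to offset a second-order term also features in work on alternating regret [Zha26].)

Write $\langle x,y\rangle=\sum_\phi w_\phi x_\phi y_\phi$, and let $\|\cdot\|$ be the associated norm. Let $P=\sum_\phi w_\phi\phi$. For an action $v$, define
$$\bar r_t(v)=(P\pi_t-\pi_t)(v),\qquad g_t(v)_\phi=(\phi\pi_t-P\pi_t)(v).$$
The vector $g_t(v)$ has $w$-mean zero and norm at most $1$. For an interval $Q$, let $g_Q=\sum_{t\in Q}g_t$.

Call a quantity indexed by $t$ *predictable* if it is determined by $\pi_1,\dots,\pi_{t-1}$. A partition of $\{1,\dots,p\}$ into intervals is predictable if, for each $t$, the event that $t$ begins an interval is predictable. Define
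$$V(v)=\max_{\text{predictable partitions}}\ \mathbb E\sum_Q\|g_Q(v)\|^2 .$$

**Lemma 10** *For each action $v$, there are predictable vectors $Y_t(v)$ of $w$-mean zero, with $Y_t=0$ for $t\le0$, such that for every integer $d\ge1$,*
$$\sum_{t=1}^p\mathbb E\langle Y_t,g_t\rangle\ge V(v)-\sqrt{pV(v)},\qquad\sum_{t=1}^p\mathbb E\|Y_t-Y_{t-d}\|^2\le17d\,V(v).$$

**Proof:** Take a maximizing partition. Let $X_k$ be the sum of $g$ over its $k$th interval, or $0$ if there is no such interval. Let $k(t)$ be the index of the interval containing $t$, with $k(t)=0$ for $t\le0$. Put $X_{k,t}=\mathbb E[X_k\mid\pi_1,\dots,\pi_{t-1}]$ and $Y_t=X_{k(t),t}$. Orthogonality of martingale increments gives
$$\sum_{k,t}\mathbb E\|X_{k,t+1}-X_{k,t}\|^2\le V(v).\tag{5}$$
We also have
$$\sum_t\mathbb E\langle X_{k(t),t+1},g_t\rangle=\sum_t\mathbb E\langle X_{k(t)},g_t\rangle=V(v).$$
The first claim follows from (5) and Cauchy–Schwarz.

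In the second claim, the terms with $k(t)=k(t-d)$ total at most $dV(v)$, by orthogonality and (5). Every other term is at most $2Z_{k(t)}+2Z_{k(t-d)}$, where $Z_k=\max_s\|X_{k,s}\|^2$. Each $k\ge1$ occurs at most $d$ times in each of these two roles. Doob's inequality gives $\mathbb EZ_k\le4\mathbb E\|X_k\|^2$, so these terms total at most $16dV(v)$. ■

Next we split $Y$ by time scale. Let $h$ range over the $L$ powers of two in $[1,p]$. Write $(\mathcal A_hx)_t=\frac1h\sum_{d=0}^{h-1}x_{t-d}$, where all sequences vanish for $t\le0$. Put $Y^h_t=\frac12(Y_t-Y_{t-h})$ for $h<p$, and $Y_t^p=Y_t$. Then $\mathcal A_hY^h=(\mathcal A_h-\mathcal A_{2h})Y$ for $h<p$, so
$$\sum_h\mathcal A_hY^h=Y.\tag{6}$$

Starting from a fixed action $b_0$, run a random walk independent of the rewards: draw $\phi_u\sim w$, and then draw $b_{u+1}$ from row $b_u$ of $\phi_u$. Let $U$ be uniform on $\{0,\dots,p-1\}$. The agent's two actions are $b=b_U$ and an independent copy $a$ of $b$. Let $V=\mathbb E\,V(b)$.

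Set
$$\beta=100\eta,\qquad\alpha_h=\kappa/h,\qquad H_h=\tfrac1{10}(h/p)^{3/4}.$$
For each $h$ and $t$, run a counter along the walk, starting from $x^h_t(0)=0$:
$$x_t^h(u+1)=(1-\alpha_h)x_t^h(u)+\xi_t^h(u)-e_t^h(u),\qquad\xi_t^h(u)=\beta\,Y_t^h(b_u)_{\phi_u}.\tag{7}$$
Here $e_t^h(u)$ is the amount removed by clipping the result to $[-H_h,H_h]$. Given the rewards, the $\xi_t^h(u)$ are martingale differences in $u$. By Lemma 10,
$$\sum_t\mathbb E\,\xi_t^h(U)^2\le17\beta^2hV.\tag{8}$$

Finally, define
$$z_t(u)=\sum_h(\mathcal A_hx^h(u))_t,\qquad\rho_t=\tfrac12+z_t(U).$$
Given the walk and $U$, the number $\rho_t$ is predictable. It lies in $[\frac14,\frac34]$, because $\sum_hH_h<\frac14$.

The agent plays $b$ when a bit $\iota_t$ equals $1$, and plays $a$ otherwise. It draws $\iota_1$ with mean $\rho_1$, and updates the bit as follows for $t\ge2$.

- If $\rho_t\ge\rho_{t-1}$, it sets the bit to $1$ with probability $\ell_t=(\rho_t-\rho_{t-1})/(1-\rho_{t-1})$.
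- If $\rho_t<\rho_{t-1}$, it sets the bit to $0$ with probability $\ell_t=(\rho_{t-1}-\rho_t)/\rho_{t-1}$.

With the remaining probability the bit is unchanged. Thus $\iota_t$ has conditional mean $\rho_t$, and $\ell_t\le4|\rho_t-\rho_{t-1}|$.

The next lemma shows that the errors from different scales add in squares.

**Lemma 11** *Let $\mathcal E=\beta\sqrt{\kappa LpV}+\beta^2pV$. For any integers $d_h\ge0$,*
$$\sum_{h,t}\mathbb E|e_t^h(U)|=O(\mathcal E),\qquad\sum_{t=1}^p\mathbb E\Big|\sum_h\alpha_hx^h_{t-d_h}(U)\Big|=O(\mathcal E).$$

**Proof:** Clipping by an amount $e$ reduces the square of a counter by at least $2H_h|e|$. Squaring (7), taking expectations, and telescoping over $u$ gives $2H_h\mathbb E|e_t^h(U)|\le\mathbb E\xi_t^h(U)^2$. Since $\sum_hh/H_h=O(p)$, the first claim follows from (8).

For the second claim, unroll (7):
$$x_t^h(u)=\sum_{s<u}(1-\alpha_h)^{u-1-s}\big(\xi_t^h(s)-e_t^h(s)\big).$$
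Because $\sum_{j\ge0}\alpha_h(1-\alpha_h)^j\le1$, the $e$ terms contribute at most the sum in the first claim.

Abbreviate $\xi^h=\xi^h_{t-d_h}(U)$. By orthogonality in $s$, the contribution of the $\xi$ terms at time $t$ has second moment at most
$$\sum_{j\ge0}\mathbb E\Big(\sum_h\alpha_h(1-\alpha_h)^j\xi^h\Big)^2\le\sum_{h,h'}\min(\alpha_h,\alpha_{h'})\,\mathbb E|\xi^h\xi^{h'}|\le6\sum_h\alpha_h\mathbb E(\xi^h)^2.$$
The last step uses $\min(\alpha_h,\alpha_{h'})=\sqrt{\alpha_h\alpha_{h'}}\,2^{-|i-i'|/2}$ for $h=2^i$ and $h'=2^{i'}$. By (8), these second moments sum over $t$ to at most $102\beta^2\kappa LV$. Cauchy–Schwarz completes the proof. ■

The agent may switch many times in one epoch, and its switches may be correlated with the rewards. Nevertheless, $V$ controls the variance.

**Lemma 12** $\mathbb E\,\mathrm{Var}_w(\Delta)\le25V$.

**Proof:** We have $\mathrm{Var}_w(\Delta)=\|\sum_t\iota_tg_t(b)+\sum_t(1-\iota_t)g_t(a)\|^2$. Condition on $a$, the walk, and $U$, all of which are independent of the rewards. Fix $v\in\{a,b\}$, and write $\iota_t=\frac12+z_t+\nu_t$. We bound the root mean square norms of $\sum_t\frac12g_t$, $\sum_tz_tg_t$, and $\sum_t\nu_tg_t$, where $g_t=g_t(v)$.

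The first is at most $\frac12\sqrt{V(v)}$, by the trivial partition.

For the second, let $Q_s=[s,s+h)\cap[1,p]$. Then $\sum_t(\mathcal A_hx^h)_tg_t=\frac1h\sum_{s=1}^px_s^hg_{Q_s}$. Grouping the indices $s$ by their residue modulo $h$ shows that $\mathbb E\sum_s\|g_{Q_s}\|^2\le hV(v)$. By Cauchy–Schwarz, scale $h$ contributes at most $H_h\sqrt{pV(v)/h}$. These contributions sum to less than $\sqrt{V(v)}$.

For the third, condition also on the rewards, and set $\ell_1=1$. Then $\nu_t=(1-\ell_t)\nu_{t-1}+\zeta_t$, where the $\zeta_t$ are martingale differences with $\mathbb E\zeta_t^2\le\ell_t$. Compare this with a fair random sign $\nu'_t$ that is redrawn at time $t$ with probability $\ell_t$. It obeys the same recursion, with martingale differences of variance $1-(1-\ell_t)^2\ge\ell_t$. Expanding both sums in their martingale differences gives
$$\mathbb E\Big\|\sum_t\nu_tg_t\Big\|^2\le\mathbb E\Big\|\sum_t\nu_t'g_t\Big\|^2=\mathbb E\sum_Q\|g_Q\|^2,$$
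where the intervals $Q$ begin at the redrawing times.

Generate those times by comparing each $\ell_t$ with an independent uniform variable. Once the uniform variables are fixed, the partition is predictable. Averaging over the rewards therefore bounds the right side by $V(v)$.

Each of the two actions thus contributes at most $\frac52\sqrt V$ in root mean square. ■

**Proof:** [Proof of Lemma 9] Given the rewards, telescoping along the walk shows that $|\mathbb E\bar r_t(a)|=|\mathbb E\bar r_t(b)|\le1/p$. The action $a$ is independent of $\rho_t$, and $z_t(u)$ is determined before the walk leaves $b_u$. Summing by parts in $u$, we get
$$\begin{aligned}\mathbb E\,\bar r_t(a_t)&\le\frac{3}{2p}+\mathbb E\big[z_t(U)\big(\pi_t(b_{U+1})-\pi_t(b_U)\big)\big]\\&\le\frac2p-\mathbb E\big[\big(z_t(U+1)-z_t(U)\big)\pi_t(b_{U+1})\big].\end{aligned}$$

By (6) and (7),
$$z_t(u+1)-z_t(u)=\beta Y_t(b_u)_{\phi_u}-\sum_h\big(\mathcal A_h(\alpha_hx^h(u)+e^h(u))\big)_t.$$
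Since $Y_t$ has $w$-mean zero,
$$\mathbb E[Y_t(b_U)_{\phi_U}\pi_t(b_{U+1})]=\mathbb E\langle Y_t(b),g_t(b)\rangle.$$
Each $\mathcal A_h$ is an average over lags, so Lemma 11 bounds the remaining terms. Together with Lemma 10, this yields
$$\mathbb E\bar\Delta\le2-\beta V+\beta\sqrt{pV}+O(\mathcal E).$$

Next, $\kappa(z_t-z_{t-1})=\sum_h\alpha_h(x^h_t-x^h_{t-h})$. By Lemma 11, the expected switching term in (1) is also $O(\mathcal E)$. By Lemma 12, the expected variance term is at most $\beta V/4$.

The expectation of (1) is therefore at most
$$2-\tfrac34\beta V+C\beta^2pV+C\beta\sqrt{(1+\kappa L)pV},$$
where $C$ does not depend on $c_0$. Choose $c_0$ so that $C\beta p=100Cc_0\le1/4$. Maximizing over $V\ge0$ then gives $O(1+\kappa L)$. ■

## 9 Discussion

The slow rates of earlier algorithms that lag behind their fixed points are mostly, but not entirely, avoidable. Regret can decay like $(\log S)/S$ in the number of switches, rather than $1/\sqrt S$. For general Φ it can decay no faster. Consequently, no reduction from Φ-regret to external regret can preserve both regret and movement up to constant factors.

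Two limitations should be noted. First, the hard instance has $2^{kN}$ actions, where $N$ grows polynomially in $S/K$. Our upper bounds cover internal and swap regret, but we do not know whether their pure-action versions need an extra logarithm. More generally, how does the price of inertia depend on $n$ when $n$ is small?

Second, SPI runs in time polynomial in $n$, $|\Phi|$, and $T$, whereas EM solves an exponentially large game in every epoch. The response built in Section 8 uses the adversary's distribution only through the vectors $Y_t$ of Lemma 10. An online substitute for these vectors might yield an efficient algorithm with the optimal pure-action rate.

## A Proof of technical Lemma 6

The construction adds bumps scale by scale, and stops wherever the slope grows too large. This is the method of [AKT84]; see also [Tal14]. We give the details because the entries $\chi_u\varepsilon_t$ of our noise are not independent.

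For $j=0,\dots,J$, tile $[0,N]^2$ with squares of side $h_j=N4^{-j}$, and cut every square along the same diagonal. These triangulations are nested.

For $j\ge1$, there are $M_j=N^2/(8h_j^2)$ triangles of level $j-1$. In each, choose an interior vertex of the level-$j$ mesh. Let $g$ be the function that equals $h_j$ at this vertex, vanishes at the other level-$j$ vertices, and is linear on each level-$j$ triangle. It vanishes outside the interior of its parent triangle. Moreover, $|\nabla g|\le\sqrt2$, and $\nabla g$ has integral zero.

Write $h=h_j$ and $Z_g=\sum_{u,t}g(u,t)\chi_u\varepsilon_t$. The sum of $g^2$ over integer points is $\Theta(h^4)$, so $\mathbb EZ_g^2=\Theta(h^4)$.

In the expansion of $\mathbb EZ_g^4$, a term vanishes unless every index $u$ and every index $t$ occurring in it occurs at least twice. The support of $g$ lies in a square of side $2h$, so there are $O(h^4)$ surviving terms, each of size $O(h^4)$. Hölder's inequality now gives constants $c_2,C_2$ with
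$$\mathbb E|Z_g|\ge\frac{(\mathbb EZ_g^2)^{3/2}}{(\mathbb EZ_g^4)^{1/2}}\ge c_2h^2,\qquad\mathbb EZ_g^2\le C_2^2h^4.$$

Set $\Lambda=2\sqrt2\,C_2/c_2$ and $\psi_0=0$. The gradient of $\psi_{j-1}$ will be constant on each triangle of level $j-1$. To form $\psi_j$, add $\mathrm{sign}(Z_g)\,g$ on every such triangle where $|\nabla\psi_{j-1}|\le\Lambda\sqrt J$, and skip the others. Then $\psi_J$ vanishes on the boundary of the square and is $(\Lambda\sqrt J+\sqrt2)$-Lipschitz.

Each added gradient has integral zero on its parent triangle, so
$$\int|\nabla\psi_j|^2\le\int|\nabla\psi_{j-1}|^2+2N^2.$$
Hence $\int|\nabla\psi_j|^2\le2JN^2$ for all $j$. By Markov's inequality, at most $2M_j/\Lambda^2$ triangles are skipped at step $j$, for every outcome of the noise.

By Cauchy–Schwarz, the expected sum of $|Z_g|$ over the triangles that are not skipped is at least
$$M_jc_2h_j^2-\sqrt{2M_j/\Lambda^2}\,\sqrt{M_j}\,C_2h_j^2=\tfrac12c_2M_jh_j^2=c_2N^2/16.$$
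Summing over $j$ gives $\mathbb E\sum_{u,t}\psi_J(u,t)\chi_u\varepsilon_t\ge c_2JN^2/16$. The function $\psi=\psi_J/(\Lambda\sqrt J+\sqrt2)$ has the required properties. ■
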